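# The flux bound is tight to second order for uniform traffic in networks of fixed degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the design of lightwave networks one chooses a simple digraph on $n$ nodes, with all indegrees and outdegrees equal to $p$, and routes given demands in it, splitting allowed, so that the largest edge load is least. Counting the nodes that can lie within each distance of a source gives a lower bound, the flux bound. For unit demands between all pairs this bound is $(n/p)\log_p n+O(n)$, and de Bruijn and Kautz networks miss it by an amount of order $n$. We show that for these demands, every fixed $p\ge 2$ and every $n>p$, the optimum exceeds the flux bound by $O(n/(\log n)^{1/201})$. In particular, for fixed $p$, regular digraphs of every large order have mean distance within $o(1)$ of the generalized Moore bound.

*Keywords:* Network design; Multicommodity flows; Moore bound

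## 1. Introduction

### 1.1. Problem definition

We consider the problem that Bienstock and Günlük [1] call ICONG($p$). Given demands $t_{ij}$ between $n$ nodes,

(1) choose a simple digraph on these nodes in which every indegree and outdegree is $p$, and

(2) route all demands in it, with splitting allowed,

so that the largest total flow on an edge is least.

We study *uniform traffic*: $t_{ij}=1$ for all $i\ne j$. The optimal value is denoted by $z(n)$. Throughout, $p\ge2$ is fixed, and all implied constants depend on $p$ only.

### 1.2. Flux inequalities

At most $M_s=1+p+\dots+p^s$ nodes lie within distance $s$ of a given source. The flow from that source, summed over all edges, is therefore at least

$$F(n)=\sum_{s\ge0}(n-M_s)^+ .$$

This is the flux inequality (34) of [1] for uniform traffic; that inequality refines a bound of Labourdette and Acampora [9]. The quantity $F(n)/(n-1)$ is the directed form of the generalized Moore bound on mean distance [4]. Since there are $n$ sources and $pn$ edges, we obtain the *flux bound* $z(n)\ge F(n)/p$.

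Keeping only the terms with $s<j$ shows that, for every positive integer $j$,

$$F(n)\ \ge\ jn-\frac{p^{j+1}}{(p-1)^2}. \tag{1}$$

The two sides differ by $O(\log n)$ when $M_{j-1}\le n\le M_j$.

It is observed in [1, Section 2.3] that flux inequalities can be strengthened if one can show that certain subgraphs, called obstructions, must occur in every network. This is done there for eight nodes, and counting the unavoidable obstructions in general is described as very difficult. We ask how much any such strengthening can gain.

### 1.3. How good is the flux bound?

The usual topologies suggest a possible gain of order $n$. In the de Bruijn digraph on $n=p^m$ nodes, a fraction $p^{-3}$ of all pairs are joined by walks of both lengths $m-2$ and $m-1$. Hence every routing in it has maximum load at least $F(n)/p+n/p^4$. The same argument, with other constants, applies to Kautz digraphs. See [13] and [11] for these two families, and [7] for a version with any number of nodes.

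Our main result is that this loss can be avoided for every number of nodes.

**Theorem 1.1.** *For uniform traffic, fixed $p\ge2$ and every $n>p$,*

$$\frac{F(n)}p\ \le\ z(n)\ \le\ \frac{F(n)}p+O\!\left(\frac{n}{(\log n)^{1/201}}\right).$$

Thus no valid inequalities can change the term of order $n$ in the flux bound. Since the sum of all distances is at most the sum of all edge loads, we also have:

**Corollary 1.2.** *For fixed $p\ge2$ and every $n>p$, some simple digraph on $n$ nodes, with all indegrees and outdegrees $p$, has mean distance $F(n)/(n-1)+O((\log n)^{-1/201})$.* □

The closest earlier work concerns the degree–diameter problem, surveyed in [10]. No digraph of outdegree $p$ and diameter $s\ge2$ has $M_s$ nodes [2], and Kaur and Kumar [8] have recently excluded $M_s-1$ nodes for $s\ge3$. Cames van Batenburg and Korsky [3] show that the undirected Moore bound is asymptotically attained when the diameter is fixed and the degree grows. These results do not control edge loads, nor do they treat orders between consecutive Moore numbers. For fixed $p\ge2$ we know of no published construction with load $F(n)/p+o(n)$, even along a subsequence of $n$.

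The proof starts from a shift-register network, whose nodes remember the last letters read, and recodes these letters shortly before they are forgotten. It has three ingredients.

(i) The recoding adds a polynomial to the data. Walks of different lengths use polynomials of different degrees, so they end at different nodes.

(ii) When $n$ lies between two Moore numbers, a label divides the node pairs into two kinds. One kind behaves as if $n$ were the smaller Moore number, and the other as if it were the larger.

(iii) Loads must be equal to within a factor $1+o(1/\log n)$. We arrange for the irregularities to cancel along every long walk.

We borrow three known devices: iterated line digraphs [6], marking a word by its least window [12], and the triangularity of binomial matrices, as used in Faure's low-discrepancy sequences [5]. Section 2 builds the network and Section 3 routes the demands.

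## 2. The network

We assume that $n$ is large. A *letter* is an element of $\mathbb Z_p$, where $p$ need not be prime. Put

$$k=\lceil\log_pn\rceil,\qquad \eta=k^{-3},\qquad l=\lceil4\log_pk\rceil,\qquad q=p^l .$$

Let $H=p^r$ be the largest power of $p$ with $H^{200}\le k$, and put

$$L=H^3,\qquad C=L+H+1,\qquad N=H^5C+H^6,\qquad T=N^4,$$

$$P=\lceil k/(HT)\rceil,\qquad K=P-T,\qquad Z=P/(HT).$$

Then $r,l=O(\log k)$, $N=\Theta(H^8)$ and $T=\Theta(H^{32})$. Each of $l,H,N,T,Z,P,k$ is of smaller order than the next.

### 2.1. A base network

The *clock* $X$ consists of $p$ disjoint sequences of states, called *laps* and indexed by the letters. Lap $0$ has $N+1$ states and the others have $N$. Within a lap, every letter leads to the next state. From the last state of any lap, the letter $a$ leads to the first state of lap $a$.

Let $m$ be the largest integer with $k^{13}|X|p^m\le n$. Let $R$ be the largest integer with $R\equiv1\pmod p$ and $R|X|p^m\le n$. The *base* $Y$ has state set $X\times\mathbb Z_R$. A letter $a\in\{0,\dots,p-1\}$ acts on $X$ as above, and on $\mathbb Z_R$ by $y\mapsto py+a$. Counting parallel edges, every indegree and outdegree of $Y$ is $p$. With $n_0=|Y|p^m$ we have

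$$R=\Theta(k^{13}),\qquad m=k-O(\log k),\qquad 0\le n-n_0=O(nk^{-13}). \tag{2}$$

**Lemma 2.1.** *For $j\ge T$, at least $(1-\eta)p^j/|Y|$ words of length $j$ lead from any given state of $Y$ to any given state.*

**Proof.** Run two copies of $X$ on independent random letters. The difference between the times at which they finish their $i$th laps is, as a function of $i$, a lazy symmetric walk with steps $0,\pm1$. It starts within $N+1$ of zero. With probability at least $1/2$ it reaches zero within $O(N^2)$ laps, that is, within $O(N^3)$ steps, and the copies can then be coupled. So after $j\ge N^4$ steps the state of $X$ is within $2^{-\Omega(N)}$ of uniform in total variation.

Now condition on the sequence of states of $X$. The letters not read at the end of a lap remain independent and uniform, and they include $N-1$ consecutive letters. Since $p$ is invertible modulo $R$, the second coordinate takes each value with probability at least $1/R-p^{-(N-1)}$. Both errors are smaller than any negative power of $k$. □

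### 2.2. Recoding blocks

A *trajectory* is a two-way infinite walk in $Y$. Its step $j$ goes from time $j-1$ to time $j$. A *random trajectory* is the stationary random walk.

**Lemma 2.2.** *There is a set $\mathcal B$ of words, all of one length at most $k/3$, such that two occurrences of words of $\mathcal B$ always start at least $P$ positions apart. A random word of this length lies in $\mathcal B$ with probability $\beta$, where $1-O(P/k)\le\beta P\le1$.*

**Proof.** Let $E=\lfloor k/4\rfloor$. A word of length $E+l-1$ has $E$ windows of length $l$. Order $\mathbb Z_p^l$ at random. Put a word in $\mathcal B$ if its least window is unique and has an index $i$ with $P\mid i$ and $P<i\le E-P$.

If two occurrences start fewer than $P$ positions apart, the least window of each lies in both. The two windows then coincide, which contradicts the divisibility condition. This also gives $\beta P\le1$.

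Two given windows of a random word agree with probability $p^{-l}\le k^{-4}$. When all windows differ, the index of the least is uniform. Hence some order gives $\beta\ge(1-k^{-2})(1/P-3/E)$. □

A time $\lambda$ is a *landmark* if a word of $\mathcal B$ starts at step $\lambda+1$. Its *block* is the walk from time $\lambda-P$ to time $\lambda$. The landmark and its block are *active* at the times $\tau$ with $m-P<\tau-\lambda<m$. At most one landmark is active at any time.

Exactly $p^P$ walks of length $P$ end at each state of $Y$. Let $\Phi$ map each of these sets of walks bijectively onto $\mathbb Z_p^P$; we choose $\Phi$ in Section 2.3. The *node* of a trajectory at time $\tau$ is defined as follows.

- If no landmark is active, the node is the walk formed by the last $m$ steps. We call it *plain*.
- If $\lambda$ is active, the node consists of the walk from time $\lambda$ to time $\tau$, together with the last $m-(\tau-\lambda)$ letters of $\Phi(\text{block of }\lambda)$. We call it *coded*.

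Every node records at least the last $m-P$ steps.

**Lemma 2.3.** *A node and the next letter determine the next node. The resulting digraph $D_0$ is simple, has $n_0$ nodes, and has all indegrees and outdegrees $p$. The nodes of a random trajectory form the stationary random walk on $D_0$.*

**Proof.** Just before a landmark becomes active, the node is plain and contains its whole block. While the landmark stays active, each step deletes one letter of the code. When it ceases to be active, the last $m$ steps are known and no other landmark is active. This proves the first assertion.

In a random trajectory, a given plain node has probability $1/(|Y|p^m)$. A coded node with $j$ letters of code has probability $p^{-j}/(|Y|p^{m-j})$, because $\Phi$ is bijective. So there are $n_0$ nodes and the uniform distribution is stationary, which forces every indegree to be $p$. A node records its last letter and its clock state, so there are no parallel edges and no loops. □

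### 2.3. The code

Call $\alpha q$ of the words $\pi\in\mathbb Z_p^l$ *heavy*, where $\alpha\in[0,1]$ is chosen below. Put $\varepsilon=1$ if $\pi$ is heavy and $\varepsilon=0$ otherwise. A *key* is a triple $(\pi,\xi,\zeta)$, where $\xi\in\mathbb Z_p^{\varepsilon}$, and $\zeta\in\mathbb Z_p^{r+1}$ either is zero or has a nonzero last letter. There are $\varphi=1+(p-1)H$ choices of $\zeta$, so the number of keys is

$$\nu=\varphi q\,(1+(p-1)\alpha).$$

As $\alpha$ varies, $\nu$ runs from $\varphi q$ to $p\varphi q$ in relative increments $O(k^{-4})$. We can therefore choose $\alpha$ and an integer $\delta=O(\log k)$ such that

$$1-2\eta\ \le\ |Y|\nu p^{-\delta}\ \le\ 1-\eta. \tag{3}$$

The keys fall into four *classes*, according to $\varepsilon$ and to whether $\zeta=0$. Number the keys by $\mathbb Z_\nu$ so that each class is an interval.

Consider a walk of length $P$ in $Y$, from time $0$ to time $P$, and let $a_1,\dots,a_K$ be its first $K$ letters. For each ordered pair of states, select $\nu p^{T-\delta}$ words of length $T$ that lead from the first state to the second. This is possible by Lemma 2.1 and (3). Index the selected words by the pairs

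$$(\kappa,\rho)\in\mathbb Z_\nu\times\mathbb Z_p^{T-\delta}.$$

The walk, or block, is *regular* if its last $T$ letters form a word selected for its states at times $K$ and $P$. It then has an index $(\kappa,\rho)$. We also read $\rho$ as an integer in base $p$.

Divide the first $H^5C$ steps of every lap into *cells* of $C$ steps. Divide these cells into $H^4$ *groups* of $H$ consecutive cells. In a regular block, the cells of group $j$, for $0\le j<H^4$, use the key with number $\kappa+\lfloor j\nu/H^4\rfloor$. A cell that starts at time $h_0$ has *offset* $\theta\in\{0,\dots,H-1\}$, defined by $h_0+\theta\equiv\rho\pmod H$.

Write the letters of the cell as

$$x,\quad d_1,\dots,d_{L-l},\quad b_1,\dots,b_{H+1}\qquad(x\in\mathbb Z_p^l).$$

If its key is $(\pi,\xi,\zeta)$, define

$$\psi(i)=\sum_j\psi_j\binom ij \bmod p,\qquad(\psi_0,\psi_1,\dots)=(b_1,\dots,b_\theta,\xi,\zeta,0,0,\dots).$$

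The *degree* of $\psi$ is the largest $j$ with $\psi_j\ne0$, or $-1$ if there is none. It equals $\theta+\varepsilon+r$ when $\zeta\ne0$. The *code of the cell* is

$$b_1,\dots,b_\theta,\quad d_1+\psi(1),\dots,d_{L-l}+\psi(L-l),\quad x+\pi,\quad b_{\theta+1},\dots,b_{H+1}. \tag{4}$$

Let $c_1,\dots,c_K$ be obtained from $a_1,\dots,a_K$ by coding every cell that lies within $[0,K]$ and copying all other letters.

**Lemma 2.4.** *Fix $\kappa$, $\rho$ and the walk up to a time $h\in[0,K]$ that is not strictly inside a coded cell. Then $(a_{h+1},\dots,a_K)\mapsto(c_{h+1},\dots,c_K)$ is a bijection.*

**Proof.** For a fixed key and offset, (4) is a bijection. Decode from left to right. At each stage the clock state shows whether a cell begins, and to which group it belongs. □

For a regular block, let $\Phi$ consist of $\delta$ letters that encode its initial state and $\kappa$, followed by $c_1,\dots,c_K$, followed by $\rho$. By (3), $\delta$ letters suffice. By Lemma 2.4, this map is injective on the regular blocks that end at a given state. Extend it arbitrarily to a bijection. This completes the definition of $D_0$.

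We will use the following fact. *Any values at $w$ consecutive nonnegative integers are taken by exactly one $\psi$ of degree less than $w$.* Indeed, the values correspond bijectively to the finite differences of orders $0,\dots,w-1$ at the first integer, and these depend unitriangularly on the coefficients.

**Example 2.5.** Let $p=2$ and consider the values at $0,1,2$. Degree $0$ gives $111$. Degree $1$ gives $010$ and $101$. Degree $2$ gives the other four nonzero words. The sizes $1,2,4$ are those of the levels of a balanced tree.

## 3. The routing

Put $m'=m+\delta$. A walk in $D_0$ of length $m'+g$ is said to have *gap* $g$. Giving it *weight* $\omega$ means sending $\omega p^{-g}/\nu$ units of flow along it. Walks can afterwards be shortened to paths without increasing any load.

Suppose that the last node $v$ of the walk is coded. We then measure time from the start of its block. If $v$ occurs at time $\tau$, we call $t=\tau-m'$ its *position*. Thus $v$ has lost the first $t+\delta$ letters of the code, and the walk starts at time $h=t-g$. For a regular block and $0\le t\le K$, the letters retained by $v$ are $c_{t+1},\dots,c_K,\rho$.

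To count walks from a node $u$, we fix any past trajectory that produces $u$ and append letters to it.

### 3.1. Long walks

Let $\omega_0=1$ on every walk of gap $2T$, unless its last node is coded, has position $t\ge T$, and is reached through an irregular block. Let $\omega_0=0$ on all other walks. Since $h=t-2T\le K$, the walk itself determines whether the block is regular.

**Lemma 3.1.** *For all nodes $u,v$, at least $(1-\eta)\nu p^{2T}$ walks from $u$ to $v$ have $\omega_0=1$. Hence $\omega_0$ sends at least $1-\eta$ units from $u$ to $v$.*

**Proof.** If $v$ is plain, go to its initial state in $\delta+2T$ steps and then read its letters. Lemma 2.1 and (3) give the required count.

Suppose that $v$ is coded and $t<T$. There are $p^{t+\delta}$ blocks consistent with $v$. The initial state of each can be reached in $2T-t\ge T$ steps in at least $(1-\eta)p^{2T-t}/|Y|$ ways. This again gives the count.

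Suppose finally that $t\ge T$. The interval $[\max(h,0),\min(t,K)]$ always contains a time that is not strictly inside a coded cell. Fix $\kappa$ and one of the $p^{(t-K)^+}$ words $\rho$ consistent with $v$. By Lemma 2.4, applied at the first such time, exactly $p^{\min(t,K)-h}$ choices of the letters up to time $K$ produce the retained letters of $c$. Each choice is completed by one selected word. This gives $\nu p^{2T}$ walks. □

### 3.2. Short walks

We next define weights $\omega_1(h,g)$ for walks that reach a coded node through a regular block, and whose starting time $h$ lies in a lap contained in $[0,K]$.

A cell that starts at $h_0$ contains the times $h_0,\dots,h_0+C-1$. The time $h=h_0+l+i$ is *inner* if $r+H\le i\le L-l$. The other $O(H)$ times of the cell are *outer*. The $H^6$ or $H^6+1$ times of a lap that lie in no cell are *free*. Below, $\theta$, $\varepsilon$ and $\zeta$ refer to the cell containing $h$, and all weights not mentioned are zero.

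(S1) If $h$ is inner, put $w=\theta-l-g$. Set $\omega_1(h,g)=\nu p^g$ if $r<w\le r+H$ and one of the following holds:

$$\zeta\ne0\ \text{ and }\ \theta+\varepsilon+r<w;\qquad\qquad\zeta=0\ \text{ and }\ \theta=r.$$

(S2) If $h$ is outer, set $\omega_1(h,H+1)=\nu/(q\varphi p^\varepsilon)$.

(S3) If $h$ is free, set $\omega_1(h,0)=\mu_0$ and $\omega_1(h,1)=\mu_1$.

All these gaps are $O(H)$ in absolute value. The numbers $\mu_0,\mu_1$ come from the next lemma. The walk determines its clock states and $(\kappa,\rho)$, so it determines its weight.

**Lemma 3.2.** *There is a number $\sigma=O(H)$, and there are $\mu_0,\mu_1\ge0$ depending only on $\kappa$ and the length of the lap, such that:*

(a) *For each $h$, the mean of $\sum_g\omega_1(h,g)$ over uniform $(\kappa,\rho)$ is $1$.*

(b) *For every $(\kappa,\rho)$ and every lap, of length $N'\in\{N,N+1\}$,*

$$\sum_{h\in\text{lap}}\sum_g\omega_1(h,g)=N',\qquad\sum_{h\in\text{lap}}\sum_gg\,\omega_1(h,g)=\sigma N'.$$

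(c) $m'+\sigma\le F(n)/n+O(r/H)$.

**Proof.** When $(\kappa,\rho)$ is uniform, the key and the offset of a cell are uniform and independent. Each $\pi$ occurs in $\varphi p^\varepsilon$ keys, so (a) holds at outer times.

Let $h$ be inner, and put $\alpha_1=\alpha$ and $\alpha_0=1-\alpha$. For given $w$ and $\varepsilon$, the first case of (S1) contributes mean weight

$$H^{-1}\alpha_\varepsilon\,(p-1)p^{\theta+\varepsilon+r-w}$$

for each admissible $\theta$. The second case contributes $H^{-1}\alpha_\varepsilon\,p^{\varepsilon+r-w}$. These add up to $H^{-1}\alpha_\varepsilon$, which proves (a) at inner times.

In the first case write $j=w-1-(\theta+\varepsilon+r)$. Given $w$ and $\varepsilon$, the value $j$ has probability $(1-1/p)p^{-j}$, and the gap is $-l-r-1-\varepsilon-j$. The second case replaces the tail of this geometric law, and changes its conditional mean gap by $O(r)$. That tail has total probability $O(1/H)$ after averaging over $w$. So the mean gap at an inner time is

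$$\bar g=-l-r-1-\alpha-\frac1{p-1}+O(r/H). \tag{5}$$

Let $W_0$ and $W_1$ be the two sums in (b), restricted to times in cells. Since $C\equiv1\pmod H$, each offset occurs once in each group. The contribution of a group therefore depends only on the class of its key, and $W_0,W_1$ depend only on $\kappa$.

As $\nu/q=O(H)$, the total weight at one time is $O(1)$, except that it is $O(H)$ when $\zeta=0$ and $\theta=r$. So a group contributes $O(H^4)$ to $W_0$ and $O(H^5)$ to $W_1$. The classes are intervals and the key numbers used in a lap are evenly spaced. Hence the number of groups of each class is within $O(1)$ of its mean over $\kappa$. Writing bars for these means, we get

$$W_0=\overline W_0+O(H^4),\qquad W_1=\overline W_1+O(H^5),\qquad\overline W_0=H^5C.$$

Put $\sigma=(\overline W_1+H^6/2)/N$. Only $O(H^6)$ times of a lap are not inner, so $\sigma=\bar g+O(1/H)$. Define $\mu_0,\mu_1$ by

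$$\mu_0+\mu_1=\frac{N'-W_0}{N'-H^5C},\qquad\mu_1=\frac{\sigma N'-W_1}{N'-H^5C}.$$

Both are $1/2+O(1/H)$, hence nonnegative. Statement (b) holds by construction. The mean of $\mu_0+\mu_1$ is $1$, which completes (a).

For (c), apply (1) with $j=m'-l-r-1$. By (3),

$$\frac{p^{j+1}}{(p-1)^2}=\frac{(1+O(\eta))\,n_0\nu}{(p-1)^2qH}\le n\Big(\frac1{p-1}+\alpha+O(1/H)\Big).$$

Comparison with (5) gives the result. □

**Lemma 3.3.** *Let $v$ be coded, with position $T\le t\le K-T$. Then $\omega_1$ sends exactly one unit from every node $u$ to $v$.*

**Proof.** The node $v$ fixes $\rho$, the letters $c_{t+1},\dots,c_K$ and the walk after time $P$. The clock state of $u$ shows whether $h$ is free, outer or inner.

*Free times.* By Lemma 2.4 there are $p^g$ walks for each $\kappa$ and each $g\in\{0,1\}$. The flow sent is the mean of $\mu_0+\mu_1$, which is $1$.

*Outer times.* Choose $\kappa$ with probability $1/(q\varphi p^\varepsilon)$, so that $\pi$ is uniform, and choose $a_{h+1},\dots,a_K$ uniformly. The flow sent is $p^{K-t}$ times the probability of producing the given $c_{t+1},\dots,c_K$. It suffices to show that this word is uniform.

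Since $t=h+H+1$, any letter of (4) that lies beyond $t$ is of one of three kinds:

- a letter $d_i+\psi(i)$, where $d_i$ is read after time $h$;
- a letter $b_j$ with $j>\theta$, read after time $h$;
- a letter of $x+\pi$.

Given $\kappa$, $x$ and $b_1,\dots,b_\theta$, the letters of the first two kinds are independent and uniform. The word $x+\pi$ is uniform as well. By Lemma 2.4, the letters after the cell are uniform given all of these.

*Inner times.* The node $u$ records $x,d_1,\dots,d_i$. For any gap we have $h_0=t-g-l-i$, and hence

$$w=\theta-l-g\equiv\rho-t+i\pmod H.$$

So $u$ and $v$ determine $w\in(r,r+H]$. Each $\theta\in\{0,\dots,H-1\}$ then arises from exactly one gap, namely $g=\theta-l-w$.

For all these gaps $h_0+\theta=t+w-i$. Thus the letters $d_j+\psi(j)$ with $j>i-w$, and the word $x+\pi$, occupy places in $v$ that do not depend on $\theta$. It follows that $u$ and $v$ determine $\pi$, hence $\varepsilon$, and the values $\psi(i-w+1),\dots,\psi(i)$.

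In both cases of (S1) the degree of $\psi$ is less than $w$, so $\psi$ must be the unique interpolant of these values. If its degree is at least $\varepsilon+r$, only the first case can apply, with $\theta=\deg\psi-\varepsilon-r<H$. Otherwise only the second case can apply, with $\theta=r$.

In either event the coefficients of $\psi$ give exactly one valid choice of $b_1,\dots,b_\theta$ and of the key, and hence of $\kappa$. The remaining letters up to time $K$ are uniquely recovered from $v$, by (4) and Lemma 2.4. There is one selected word with the required index and final state. So exactly one walk from $u$ to $v$ has positive weight, and it carries one unit. □

### 3.3. Edge loads

Fix a twice differentiable function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[Z,K-Z]$, equals $1$ on $[2Z,K-2Z]$, and satisfies $\chi'=O(1/Z)$ and $\chi''=O(1/Z^2)$.

Suppose that $v$ is coded with position $t$, and that the lap of $u$ began $i$ steps earlier. Route the pair $(u,v)$ with the weights

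$$\omega=\chi(t-i)\,\omega_1+(1-\chi(t-i))\,\omega_0. \tag{6}$$

If $v$ is plain, use $\omega=\omega_0$. The coefficient $\chi(t-i)$ depends only on the pair. By Lemmas 3.1 and 3.3, every ordered pair, including $u=v$, receives at least $1-\eta$ units.

Call a node *slack* if its last $m-P$ steps contain an irregular block together with the word of $\mathcal B$ that follows it.

**Lemma 3.4.** *Under (6), every edge has load at most $F(n)/p+O(nr/H)$. For an edge leaving a slack node, this bound can be lowered by $nP/(4p)$.*

**Proof.** We first consider one regular block, in its own time coordinates. Let $s(h)$ be the starting time of the lap containing $h$. A walk of gap $g$ that starts at $h$ has $t-i=s(h)+g$. Compare (6) with the rule that gives weight $1$ to gap $2T$ and weight $0$ to all other gaps. For walks starting at $h$, the total change of weight is

$$\Gamma(h)=\sum_g\chi(s(h)+g)\big(\omega_1(h,g)-\mathbf 1_{g=2T}\big).$$

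This is zero unless the lap lies within $[0,K]$.

Put $\gamma=2T-\sigma$. By Lemma 3.2(b) and Taylor's formula, the sum of $\Gamma$ over a lap of length $N'$ that starts at $s$ is

$$-\gamma N'\chi'(s)+O(NT^2/Z^2)=-\gamma\big(\chi(s+N')-\chi(s)\big)+O(NT^2/Z^2).$$

The error vanishes for all but $O(Z/N)$ laps. Summing over the laps that end by time $y$, we obtain

$$\sum\Gamma(h)=-\gamma\chi(y)+O(T^2/Z). \tag{7}$$

In particular, the sum over the whole block is $O(T^2/Z)$.

Now fix an edge $e$, and condition a random trajectory on traversing $e$ between times $0$ and $1$. Let $\omega[h,\tau]$ be the weight of its walk from time $h$ to time $\tau$. Exactly $p^{m'+g-1}$ walks of gap $g$ contain $e$ in a given place. Hence

$$\operatorname{load}(e)=\frac{p^{m'-1}}\nu\,S=(1+O(\eta))\frac{n_0}p\,S,\qquad S=\mathbb E\sum_{h\le0<\tau}\omega[h,\tau]. \tag{8}$$

If a landmark is active at time $1$, let $\tau_0$ be the first time at which it is active. Otherwise let $\tau_0=1$. The edge $e$ determines $\tau_0$, and $0\le1-\tau_0\le P$.

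Every node receives at least $(1-\eta)n_0$ units. By the Markov property and (3), each $\tau\le0$ therefore satisfies

$$\mathbb E\sum_h\omega[h,\tau]\ \ge\ \nu p^{-m'}(1-\eta)n_0\ \ge\ 1-3\eta.$$

Add the terms with $\tau_0\le\tau\le0$ to the sum in (8), and subtract this lower bound for each of them. In the enlarged sum, weight $1$ on gap $2T$ would contribute $m'+2T+1-\tau_0$. Consequently

$$S\le m'+2T+3\eta P+\mathbb E\sum_{\text{blocks}}(\text{change of weight on walks with }h\le0). \tag{9}$$

The sum is over the blocks active at some time $\tau\ge\tau_0$. By the choice of $\tau_0$, none of these is active earlier. An irregular block only removes weight. For regular blocks we distinguish three ranges of the landmark $\lambda$.

If $\lambda\le T$, all nonzero terms $\Gamma(h)$ are included, so the change is $O(T^2/Z)$. There are $O(k/P)$ such blocks.

If $\lambda\ge P$, no nonzero term is included.

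If $T<\lambda<P$, then time $0$ has block coordinate $y=P-\lambda\in(0,K)$. Condition on the trajectory up to time $\lambda-T\ge1$. The time $\lambda$ is a landmark with probability $\beta$. Independently, its block is regular with probability $1-O(\eta)$, and $(\kappa,\rho)$ is then uniform. The completed laps contribute (7). By Lemma 3.2(a), each time in the unfinished lap contributes $O(T/Z)$ in expectation. The expected change is thus at most

$$\beta\big(-(1-O(\eta))\gamma\chi(y)+O(T^2/Z)\big).$$

Lemma 2.2 gives $\beta\sum_y\chi(y)\ge1-O(P/k+Z/P)$. Substituting in (9), we find

$$S\le m'+\sigma+O\Big(\frac{TP}k+\frac{TZ}P+\frac{kT^2}{PZ}+\eta k\Big)=m'+\sigma+O(1/H).$$

Here we used $kT^2/(PZ)\le H^3T^5/k=O(H^{163}/k)$. The first assertion follows from (8) and Lemma 3.2(c).

If $e$ leaves a slack node, the sum in (9) always contains an irregular block with $\lambda\le0$. This block removes one unit of weight for each position $T\le t<P-\delta$. So the bound on $S$ drops by at least $P/2$, which proves the second assertion. □

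### 3.4. The remaining nodes

Multiply all flows by $1/(1-\eta)$ and discard any surplus. This meets all demands in $D_0$, and the bounds of Lemma 3.4 remain valid. It remains to insert $n-n_0$ nodes, which we do where there is slack.

Call a node a *site* if it records a landmark exactly $\lfloor k/2\rfloor$ steps old whose block is irregular. By (3), sites form at least a fraction $\beta\eta\ge k^{-4}$ of the nodes. Put $J=\lceil2\log_pk\rceil$. Every node joined to a site, in either direction, by a directed walk of length at most $J+2$ is slack.

In the underlying undirected graph, a ball of radius $2J+2$ has $O(k^8)$ nodes. We can therefore choose $\Omega(nk^{-12})$ sites at mutual distances greater than $2J+2$. By (2), each new node $\hat u$ can be given its own $p$ sites $u_1,\dots,u_p$.

For each $i$, choose an edge $(u_i,v_i)$ and replace it by $(u_i,\hat u)$ and $(\hat u,v_i)$. The new digraph is simple, has $n$ nodes, and has the required degrees. The old flows follow the subdivided edges.

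Send all traffic into $\hat u$ through $u_1$, and all traffic out of $\hat u$ through $v_1$. Let $U$ and $V$ be the sets of these nodes $u_1$ and $v_1$. The extra demand in $D_0$ is at most two units from each node of $V$ to each node, plus one unit from each node to each node of $U$.

Spread each such unit evenly over all walks of length $\ell=m'+2T$ between its ends. By Lemma 3.1 and (3), there are at least $p^\ell/(2n_0)$ such walks. If $Q$ is the transition matrix of the random walk on $D_0$, the extra load on an edge $(u,v)$ is at most

$$O(n)\sum_{j<\ell}\Big(\sum_{v'\in V}Q^j(v',u)+\sum_{u'\in U}Q^j(v,u')\Big). \tag{10}$$

Since $Q$ is doubly stochastic, each inner sum is at most $1$, and its maximum over all nodes does not increase with $j$. For $j=J$, each inner sum has at most one nonzero term, by the separation of the sites. That term is at most $p^{-J}\le k^{-2}$, because a node records its last $J$ letters. So the terms with $j\ge J$ contribute $O(n/k)$ to (10).

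The terms with $j<J$ contribute $O(nJ)$, and only on edges that leave slack nodes. The two halves of a subdivided edge, which also left a slack node, carry at most $n$ further units each. Since $J=o(P)$, the second part of Lemma 3.4 absorbs these amounts.

Every load is now at most $F(n)/p+O(nr/H)$. As $r/H=O(k^{-1/200}\log k)$, this concludes the proof of Theorem 1.1. □

## 4. Concluding remarks

Theorem 1.1 is asymptotic. The construction needs enormous values of $n$, and it does not diminish the usefulness of obstruction inequalities at the sizes studied in [1]. We have not tried to optimize the exponent $1/201$, and we do not determine the true order of $z(n)-F(n)/p$.

The proof uses split flows, both in (6) and in the choice of $\mu_0$ and $\mu_1$. It also uses uniformity of the demands throughout. It would be interesting to know for which other demand matrices the flux inequalities are accurate to second order.
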